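\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fhat}{\hat f}
\newcommand{\fstar}{f^*}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lo}{\mathsf{Lo}}
\newcommand{\Hi}{\mathsf{Hi}}
\newcommand{\Ln}[1]{\|#1\|_{L_2(\Pi)}}
\newcommand{\Hn}[1]{\|#1\|_{\calH_m}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\allowdisplaybreaks

\title{Componentwise Minimax Rate of Multiple Kernel Learning\\
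with Spectral-band Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple kernel learning (MKL) with $M$ kernels, of which $d$ are active.
The known rates of elastic-net MKL and $\ell_1$-MKL depend on one mixed norm of the truth
and one smoothness exponent $q\le 1$, and the estimators are tuned with these quantities.
We split each function space along the spectrum of its Gram matrix and penalize the pieces separately.
The error of the resulting estimator is bounded by the sum of the $d$ single-kernel minimax rates,
each with its own norm and its own exponent $q_m\ge0$, plus $d\log(eM/d)/n$ and an explicit remainder.
The estimator is computed from logarithmically many convex programs and is not given the sparsity,
the smoothness, the norms or the input distribution.
Under a growth condition on $d$ that is sharp up to logarithmic factors, the remainder is negligible
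and the estimator is minimax on all $\ell_p$-mixed-norm balls, $0<p\le\infty$, simultaneously.
The analysis also covers kernels that satisfy no sup-norm interpolation inequality.
\end{abstract}

\section{Introduction}

Multiple kernel learning (MKL) fits a sum of functions, one from each of $M$ reproducing kernel
Hilbert spaces (RKHSs), and uses a convex penalty to decide which kernels to keep \citep{Lan04,Bach04}.
We consider the sparse setting, in which only $d$ components of the truth are non-zero.
Let $n$ be the sample size, and let the eigenvalues of the kernels decay like $k^{-1/s}$ with $0<s<1$.

In this setting \citet{MGB09} obtained the rate $d(\log(M)/n)^{1/(1+s)}$.
\citet{KY10} and \citet{RWY12} improved it to $dn^{-1/(1+s)}+d\log(M)/n$.
\citet{STS11} took the smoothness $q\in[0,1]$ and an $\ell_2$-mixed-norm $R_2$ of the truth into account,
and proved that elastic-net MKL has the rate
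\begin{equation}\label{eq:old}
(d/n)^{\frac{1+q}{1+q+s}}R_2^{\frac{2s}{1+q+s}}+\frac{d\log M}{n}.
\end{equation}
\citet{SS13} added a rate for $\ell_1$-MKL in terms of the $\ell_1$-mixed-norm, for $q=0$.
The two results use different penalties, each tuned with unknown features of the truth.
Both require a sup-norm interpolation inequality, and both apply only when the rate is
already $O(n^{-1/2})$. The last requirement was weakened by \citet{TZ19}.
Adaptive estimators are available when smoothness is measured in a basis known to the learner
\citep{AL15,YZ20}. The exponent $q$ is not of this kind: it refers to the eigenfunctions
of the kernel under the unknown input distribution.

In this paper each active component has its own smoothness $q_m\ge0$, complexity $s_m$ and norm $r_m$.
We construct an estimator whose learning rate, apart from an explicit remainder, is
\begin{equation}\label{eq:new}
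\sum_{m\ \mathrm{active}} n^{-\frac{1+q_m}{1+q_m+s_m}}\,r_m^{\frac{2s_m}{1+q_m+s_m}}
+\frac{d\log(eM/d)}{n}.
\end{equation}
The $m$th summand is the minimax rate for learning the $m$th component alone.
The contributions are the following.
\begin{itemize}
\item For a common $q$ and $s$, the rate \eqref{eq:new} is never of larger order than \eqref{eq:old},
and it can be smaller by a power of $d$. It matches a lower bound for each profile of norms and smoothness
exponents. One estimator is therefore minimax on all $\ell_p$-mixed-norm balls,
with no logarithmic price for adaptation.
\item The rate keeps improving beyond $q=1$, and a rough component does not slow down the smooth ones.
No eigenfunction has to be known and no eigengap is assumed.
\item Our theorem requires only that $n$ exceed $d\log M$ by a power of $\log n$, and
the sup-norm inequality is optional. Its exponent enters only through the remainder.
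A second lower bound shows that this part of the remainder is necessary, up to logarithmic factors.
\end{itemize}
The estimator is not elastic-net MKL. It carries the multi-resolution group penalty of \citet{YZ20}
over to the spectral subspaces of the Gram matrices, and adds a term that controls the fit away from the sample.
Its one free parameter is chosen by the method of \citet{Lep90}.

\section{Preliminaries}

We first define the estimator and then list the assumptions.

\subsection{Formulation}\label{sec:form}

We observe i.i.d.\ pairs $(x_i,y_i)_{i=1}^n$ in $\calX\times\Real$, and $\Pi$ denotes the law of $x_i$.
Let $\calH_1,\dots,\calH_M$ be separable RKHSs on $\calX$ with measurable kernels satisfying $k_m(x,x)\le1$.
Throughout, $n\ge3$ and $M\ge2$.
An element $f=(f_1,\dots,f_M)$ of $\calH=\calH_1\oplus\dots\oplus\calH_M$ also stands for the function $\sum_mf_m$,
and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.
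Define operators $T_m$ and $\hat T_m$ on $\calH_m$ by
\[
\langle g,T_mh\rangle_{\calH_m}=\EE[g(X)h(X)],\qquad
\langle g,\hat T_mh\rangle_{\calH_m}=\frac1n\sum_{i=1}^ng(x_i)h(x_i).
\]
Their eigenvalues, in decreasing order, are $\mu_{k,m}$ and $\hat\mu_{k,m}$, and lie in $[0,1]$.
The non-zero $\hat\mu_{k,m}$ are the non-zero eigenvalues of the Gram matrix $(k_m(x_i,x_{i'})/n)_{i,i'}$.

The estimator takes three inputs: a noise level $\sigma>0$, a confidence parameter $t\ge1$, and a pair
$(\alpha,C_1)$ for which Assumption~\ref{ass:sup} below holds. The pair $(1,1)$ is always admissible. Put
\[
\lambda_j=2^{-j},\qquad \bar J=\lceil\alpha^{-1}\log_2n\rceil,\qquad
\Gamma=1100\,C_1^2\bigl(\log^2(n)\log(eM\bar J)+t\bigr),\qquad
b_j=\sqrt{\Gamma\lambda_j^{-\alpha}/n}.
\]
Suppose $n\ge4\Gamma$, and let $J$ be the largest $j\ge0$ with $b_j\le1/2$. Then $J+1\le\bar J$ and $b_J>1/3$.

Let $P_{mj}$ be the spectral projection of $\hat T_m$ for the interval $(\lambda_{j+1},\lambda_j]$ if $0\le j<J$,
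and for $[0,\lambda_J]$ if $j=J$. We call the ranges of these projections \emph{bands}.
For $h\in\calH_m$ and $f\in\calH$ set
\begin{gather*}
|h|_{mj}=\lambda_j^{1/2}\Hn{P_{mj}h},\qquad
N_{mj}=j+1+\sum_k\min\{1,\hat\mu_{k,m}/\lambda_{j+1}\},\\
\Psi_m(h)=\sum_{j=0}^Jb_j|h|_{mj},\qquad \Psi(f)=\sum_{m=1}^M\Psi_m(f_m),\qquad
\tn{f}=\|f\|_n+\Psi(f).
\end{gather*}
For $D$ in the grid $\calD=\{4^l(t+\log M):l=0,1,\dots\}$, let $\theta_D=\sigma\sqrt{D/n}$ and $w_D=\log(1+M/D)$, and define
\begin{align}
\pen_D(f)&=\frac{\sigma}{\sqrt n}\sum_{m=1}^M\Bigl(\sqrt{w_D}\,\|f_m\|_n+\sum_{j=0}^J\sqrt{N_{mj}}\,|f_m|_{mj}\Bigr)
+\theta_D\Psi(f),\notag\\
\fhat_D&\in\mathop{\arg\min}_{f\in\calH}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+40\,\pen_D(f).\label{eq:prog}
\end{align}
\emph{Spectral-band MKL} is the estimator $\fhat=\fhat_{\hat D}$, where
\begin{equation}\label{eq:lepski}
\hat D=\min\bigl\{D\in\calD:\ \tn{\fhat_D-\fhat_{D'}}\le26\,\theta_{D'}\text{ for all }D'\in\calD\text{ with }D'\ge D\bigr\}.
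\end{equation}

The projection onto the span of $k_m(x_1,\cdot),\dots,k_m(x_n,\cdot)$ preserves the values at the sample
and commutes with every $P_{mj}$. Hence \eqref{eq:prog} reduces to a coercive second-order cone program
in at most $nM$ coefficients.
Since $\Psi$ is a norm and $\Psi(f)\ge b_0\|f\|_n$, we have $\fhat_D=0$ as soon as $20\theta_Db_0>\|y\|_n$.
Thus $\hat D$ exists, and only $O(\log(2+n\|y\|_n/\sigma))$ programs have to be solved.

\subsection{Notations and Assumptions}

\begin{Assumption}[Model and noise]\label{ass:basic}
There are $\fstar\in\calH$ and a set $I_0$ of $d\ge1$ indices such that $\fstar_m=0$ for $m\notin I_0$, and
$\epsilon=Y-\fstar(X)$ satisfies $\EE[e^{v\epsilon}\mid X]\le e^{v^2\sigma^2/2}$ for all $v\in\Real$.
\end{Assumption}
This covers Gaussian noise, and centered noise bounded by $\sigma$. No bound on $\|\fstar\|_\infty$ is assumed.

\begin{Assumption}[Smoothness]\label{ass:conv}
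For $m\in I_0$ we have $\fstar_m=T_m^{q_m/2}g_m^*$, where $0\le q_m\le\bar q$, $\Hn{g_m^*}\le r_m$ and $r_m>0$.
\end{Assumption}
Here $\bar q$ is any finite number. It affects only the constants in the bounds.
We write $R_p=(\sum_{m\in I_0}r_m^p)^{1/p}$ and $R_\infty=\max_{m\in I_0}r_m$.

\begin{Assumption}[Eigenvalue decay]\label{ass:spec}
For $m\in I_0$ and all $k\ge1$ we have $\mu_{k,m}\le ck^{-1/s_m}$, where $0<\underline s\le s_m\le\bar s<1$.
\end{Assumption}

\begin{Assumption}[Incoherence]\label{ass:inc}
There is $\kappa\in(0,1]$ such that $\Ln{f}^2\ge\kappa\sum_{m\in I_0}\Ln{f_m}^2$ for all $f\in\calH$.
\end{Assumption}
By Lemma~1 of \citet{STS11}, their incoherence assumption implies this one, with
$\kappa=\kappa(I_0)(1-\rho(I_0)^2)$ in their notation.

\begin{Assumption}[Sup-norm exponent]\label{ass:sup}
The numbers $\alpha\in(0,1]$ and $C_1\ge1$ satisfy
$\|h\|_\infty\le C_1\Ln{h}^{1-\alpha}\Hn{h}^\alpha$ for all $m$ and all $h\in\calH_m$.
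\end{Assumption}
For $\alpha=C_1=1$ this follows from $k_m(x,x)\le1$ and is no restriction.
For a single kernel, an embedding exponent separate from the eigenvalue decay is used by \citet{FS20}.
The setting of \citet{STS11} is the special case of bounded noise, $q_m=q\le1$ and $s_m=s=\alpha$.

Unless stated otherwise, $C,c_0,C_2,C_3,C_4$ are positive constants depending only on
$\underline s,\bar s,\bar q,c,\alpha,C_1$. The value of $C$ may change from line to line.

\section{Convergence rate analysis}

\subsection{The convergence rate of spectral-band MKL}

For $m\in I_0$ define the single-kernel rate $\rho_m$, and define the sampling ratio $\delta_n$, by
\[
\rho_m=\Bigl(\frac{\sigma^2}{\kappa n}\Bigr)^{\frac{1+q_m}{1+q_m+s_m}}r_m^{\frac{2s_m}{1+q_m+s_m}},
\qquad
\delta_n=\frac{d(\log M+t)\log^5n}{\kappa n}.
\]

\begin{Theorem}\label{th:main}
There are constants $c_0$ and $C$ with the following property.
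If Assumptions~\ref{ass:basic}--\ref{ass:sup} hold and $\delta_n\le c_0$, then $n\ge4\Gamma$ and,
with probability at least $1-5e^{-t}$,
\begin{equation}\label{eq:main}
\Ln{\fhat-\fstar}^2\le C\Bigl(\sum_{m\in I_0}\rho_m+\frac{\sigma^2d\log(eM/d)}{\kappa n}+\mathrm{Rem}\Bigr),
\end{equation}
where
\[
\mathrm{Rem}=\sum_{m\in I_0}r_m^2\,\delta_n^{\frac{1+q_m}{\alpha}}
+\frac tn\Bigl(\sigma^2+\sum_{m\in I_0:\,q_m>1}r_m^2\Bigr).
\]
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The next statement says when the remainder can be dropped.

\begin{Corollary}\label{cor:main}
In Theorem~\ref{th:main}, suppose in addition that for some $B\ge1$
\begin{equation}\label{eq:growth}
r_m\le B\sigma\quad\text{and}\quad\delta_n\le n^{-\frac{\alpha}{1+q_m+s_m}}\qquad(m\in I_0).
\end{equation}
Then \eqref{eq:main} holds without $\mathrm{Rem}$, with a constant that also depends on $B$ and $t$.
If moreover $q_m=q$ and $s_m=s$ for all $m\in I_0$, put $\gamma=\frac{2s}{1+q+s}$.
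Then on the same event, for every $p\in(0,\infty]$,
\begin{equation}\label{eq:lp}
\Ln{\fhat-\fstar}^2\le C\Bigl(d^{(1-\gamma/p)_+}R_p^\gamma\Bigl(\frac{\sigma^2}{\kappa n}\Bigr)^{1-\gamma/2}
+\frac{\sigma^2d\log(eM/d)}{\kappa n}\Bigr).
\end{equation}
\end{Corollary}
\begin{proof}
By \eqref{eq:growth}, $r_m^2\delta_n^{(1+q_m)/\alpha}\le r_m^2n^{-(1+q_m)/(1+q_m+s_m)}\le B^2\rho_m$.
The second part of $\mathrm{Rem}$ is at most $2B^2t\sigma^2d/n$.
Finally, $\sum_{m\in I_0}r_m^\gamma\le d^{(1-\gamma/p)_+}R_p^\gamma$, by H\"older's inequality if $p\ge\gamma$
and by $R_\gamma\le R_p$ otherwise.
\end{proof}

To read \eqref{eq:growth}, let $\kappa$ and $t$ be fixed and let $M$ be polynomial in $n$.
Up to logarithmic factors, the second condition is
\begin{equation}\label{eq:range}
d\le n^{1-\frac{\alpha}{1+q+s}}.
\end{equation}
For $\alpha=s$ this is the whole range in which the rate $dn^{-(1+q)/(1+q+s)}$ is below one.
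For $\alpha=1$, that is, for arbitrary bounded kernels, it is $d\le n^{(q+s)/(1+q+s)}$.

\subsection{Minimax learning rates}

We first show that the two leading terms of \eqref{eq:main} cannot be improved.
We use the product model of \citet{RWY12} and \citet{STS11}.
The input has $M$ i.i.d.\ coordinates, and $\calH_m$ is a copy of one RKHS of centered functions,
applied to the $m$th coordinate. The eigenvalues satisfy $c'k^{-1/s}\le\mu_k\le ck^{-1/s}$,
and the noise is $N(0,\sigma^2)$ and independent of the input. In this model $\kappa=1$.
For $\mathbf r=(r_1,\dots,r_d)$ and $\mathbf q=(q_1,\dots,q_d)\in[0,\bar q]^d$, let
\[
\calF(\mathbf r,\mathbf q)=\Bigl\{\sum_{l=1}^dT_{m_l}^{q_l/2}g_l\ :\
m_1,\dots,m_d\text{ distinct},\ \|g_l\|_{\calH_{m_l}}\le r_l\Bigr\}.
\]

\begin{Theorem}\label{th:lower}
In the product model, let $d\le M/2$ and $r_l^2\ge\sigma^2\log(eM/d)/n$ for all $l$.
There is $c_1>0$, depending only on $c'$ and $\bar q$, such that every estimator $\tilde f$ satisfies
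\[
\sup_{\fstar\in\calF(\mathbf r,\mathbf q)}
P\Bigl[\Ln{\tilde f-\fstar}^2\ge c_1\Bigl(\sum_{l=1}^d
\Bigl(\frac{\sigma^2}{n}\Bigr)^{\frac{1+q_l}{1+q_l+s}}r_l^{\frac{2s}{1+q_l+s}}
+\frac{\sigma^2d\log(eM/d)}{n}\Bigr)\Bigr]\ge\frac17 .
\]
\end{Theorem}

This is proved by the standard method; \citet{AL15} give a lower bound of this type on a regular lattice.
Since $5e^{-4}<1/7$, the estimator with $t=4$ is rate optimal on each of these classes
under the conditions of Corollary~\ref{cor:main}.

The same holds on the $d$-sparse $\ell_p$-mixed-norm ball $\{R_p\le R\}$ with common smoothness $q$, for
$d^{2/p}\sigma^2\log(eM/d)/n\le R^2\le B^2\sigma^2$.
Indeed, Theorem~\ref{th:lower} with $r_l=Rd^{-1/p}$ matches \eqref{eq:lp} if $p\ge\gamma$.
If $p<\gamma$ it matches the second term of \eqref{eq:lp}, and a second application, with a single component of
radius $R$, matches the first.

Next we show that the first part of $\mathrm{Rem}$ is unavoidable under our assumptions.

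\begin{Theorem}\label{th:rem}
Let $\alpha\in(0,1]$, $d\le M/2$, and
\[
\delta_n'=\frac{d\log\lfloor M/d\rfloor}{8n\log(d+1)}\le1 .
\]
There are a distribution $\Pi$ and kernels bounded by one that satisfy
Assumptions~\ref{ass:spec}--\ref{ass:sup} with $c=\kappa=C_1=1$, for every $I_0$ and all $s_m$,
and have the following property.
For all $\mathbf r=(r,\dots,r)$ and $\mathbf q=(q,\dots,q)$, every noise law independent of the input,
and every estimator $\tilde f$,
\[
\sup_{\fstar\in\calF(\mathbf r,\mathbf q)}
P\Bigl[\Ln{\tilde f-\fstar}^2\ge\tfrac1{16}\,dr^2(\delta_n')^{\frac{1+q}{\alpha}}\Bigr]\ge\frac17 .
\]
\end{Theorem}

For $\kappa=1$, fixed $t$ and $d\le n$, we have $\delta_n/\delta_n'=O(\log^7n)$.
So, for equal norms and smoothness, the first part of $\mathrm{Rem}$ is sharp up to a power of $\log n$.
In particular, the exponent in \eqref{eq:range} cannot be raised for any estimator.
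Both theorems are proved in Appendix~\ref{app:lower}.

\subsection{Comparison with existing bounds}

Theorem~2 of \citet{STS11} assumes $q_m=q\le1$ and $s_m=s=\alpha$. For $\lambda>0$ let
\[
\xi_n^2=\max\{\lambda^{-s}/n,\ \lambda^{-1}n^{-2/(1+s)},\ \log(M)/n\}.
\]
For fixed $t$ and $\sigma$, that theorem requires $d\sqrt n\,\xi_n^2\lesssim\kappa$, among other conditions,
and its bound is of order at least $\kappa^{-1}(d\xi_n^2+\lambda^{1+q}R_2^2)$.
Theorem~\ref{th:main} recovers this bound for all admissible $\lambda$ at once, with no restriction on the norms.

\begin{Proposition}\label{prop:contain}
Fix $t$, $\sigma$ and $C_0$, and let $q_m=q\le1$ and $s_m=s=\alpha$.
There are $n_0$ and $C'$, depending only on $t,\sigma,C_0,s,c,C_1$, such that
for $n\ge n_0$ and every $\lambda>0$ with $d\sqrt n\,\xi_n^2\le C_0\kappa$, we have $\delta_n\le c_0$ and the right side of
\eqref{eq:main} is at most $C'(\kappa^{-1}d\xi_n^2+\lambda^{1+q}R_2^2)$.
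\end{Proposition}
\begin{proof}
The number $\rho_m$ is a weighted geometric mean of $\sigma^2\lambda^{-s}/(\kappa n)$ and $\lambda^{1+q}r_m^2$,
so it is at most their sum. The terms $\sigma^2d\log(eM/d)/(\kappa n)$ and $\sigma^2t/n$ are $O(d\xi_n^2/\kappa)$.
The third entry of $\xi_n^2$ gives $\delta_n\lesssim n^{-1/2}\log^5n$.
The second gives $\lambda\gtrsim n^{1/2-2/(1+s)}$, that is,
$\lambda^s\gtrsim n^{-1/2+(1-s)^2/(2+2s)}$.
For large $n$ we therefore have $\delta_n\le\min\{c_0,\lambda^s\}$, and the first part of $\mathrm{Rem}$ is at most
$\lambda^{1+q}R_2^2$.
\end{proof}

The choices $(p,q)=(\infty,0)$, $p=2$ and $(p,q)=(1,0)$ in \eqref{eq:lp} give the rates of
\citet{KY10}, \citet{STS11} and \citet{SS13}, with $\log(eM/d)$ in place of $\log M$; see Table~\ref{tab:rates}.
The following examples show strict gains. In them $\sigma$, $\kappa$ and $t$ are fixed, $M$ is polynomial in $n$,
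\eqref{eq:growth} holds, and the term $d\log(eM/d)/n$ is left out.
\begin{enumerate}
\item \emph{Unequal norms.} If $r_m=2^{-m}$ for $m\le d$, our rate is $n^{-(1+q)/(1+q+s)}$.
The elastic-net bound is larger by the factor $d^{(1+q)/(1+q+s)}$, and the $\ell_1$ bound by at least $d^{(1-s)/(1+s)}$.
In the example $r_m=1/m$ of \citet{STS11}, we gain the factor $d^{s/(1+q+s)}$ over \eqref{eq:old}.
\item \emph{Unequal smoothness.} Let $s=1/2$ and $r_m=1$. If one component has $q_m=0$ and the others have $q_m=3$,
our rate is $n^{-2/3}+dn^{-8/9}$. The three earlier bounds all give $dn^{-2/3}$.
\item \emph{Many active kernels.} Let $s=\alpha=1/2$, $q=1$ and $r_m=1$.
The rate $dn^{-4/5}$ follows from \citet{STS11} for $d\lesssim n^{3/10}$.
Up to logarithmic factors in the range of $d$, we obtain it for $d\le n^{4/5}$,
and for $d\le n^{3/5}$ without any sup-norm inequality.
\end{enumerate}

\begin{table}[t]
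\centering
\caption{Rates for sparse MKL with general kernels, for a common $q$ and $s$, with $\gamma=2s/(1+q+s)$.}
\label{tab:rates}
\medskip
\begin{tabular}{l|ccc}
 & smoothness & mixed-norm ball & rate\\\hline
\citet{KY10} & $q=0$ & $\ell_\infty$ & $dn^{-1+\gamma/2}+d\log(M)/n$\\
\citet{STS11} & $0\le q\le1$ & $\ell_2$ & $d^{1-\gamma/2}R_2^\gamma n^{-1+\gamma/2}+d\log(M)/n$\\
\citet{SS13}, $\ell_1$ & $q=0$ & $\ell_1$ & $d^{1-\gamma}R_1^\gamma n^{-1+\gamma/2}+d\log(M)/n$\\
Corollary~\ref{cor:main} & $q\ge0$ & every $\ell_p$ & $\sum_mr_m^\gamma\,n^{-1+\gamma/2}+d\log(eM/d)/n$\\\hline
\end{tabular}
\end{table}

The closest later work is that of \citet{YZ20}. Their multi-resolution group Lasso adapts to sparsity and to unequal
smoothness, and they treat random designs under a nearly optimal sample size condition.
Its blocks come from a basis fixed in advance, smoothness is measured in that basis, and its thresholds contain $\log M$.
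To use it under Assumption~\ref{ass:conv} one would need the eigenfunctions of $T_m$, or a basis known to give the same
smoothness scale. Our bands are computed from the sample, which raises two further problems.
The truth leaks into the bands of small eigenvalues, and a function that is small on the sample need not be small in $L_2(\Pi)$.
Lemma~\ref{lem:leak} solves the first. The term $\Psi$ and the rule \eqref{eq:lepski} solve the second.

\citet{AL15} attain a componentwise rate adaptively for Sobolev classes on a regular lattice.
\citet{TZ19} allow a different class for each component, with penalty levels chosen according to the classes.
\citet{Suz12} analyzes a Bayesian version of MKL for fixed designs, without an incoherence condition.
For a single kernel, it is well known that spectral methods can exploit $q>1$ \citep[see, e.g.,][]{BM18}.

\section{Conclusion and Discussion}

Under the conditions of Corollary~\ref{cor:main}, sparse MKL costs as much as $d$ separately tuned single-kernel problems
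plus the search for the active set. Spectral-band MKL attains this cost by convex programming, without knowing the
parameters of those problems. Its penalty is a sum of seminorms, so a quadratic penalty is not needed to benefit from smoothness.

The result has limits. We keep the incoherence assumption of \citet{STS11}, which is stronger than the restricted
eigenvalue and compatibility conditions of \citet{SS13} and \citet{TZ19}.
The estimator needs a bound on the noise level, and it benefits from $\alpha<1$ only if $(\alpha,C_1)$ is supplied.
Its numerical constants were chosen to keep the proofs short, not for practical use.
We do not claim that the power of $\log n$ in $\delta_n$ is optimal, or that the terms $tr_m^2/n$ are necessary when
$q_m>1$ and $r_m\gg\sigma$.

\appendix

\section{Empirical and Population Norms}\label{app:norm}

The next lemma is close to the bounds of \citet{SST10}. We prove it by combining the sampling argument of
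\citet{SFBL98} with the Gaussian perturbation of \citet{LST02}. Let $\Pi_n$ be the empirical distribution of the inputs.

\begin{Lemma}\label{lem:pac}
Let $\calG_1,\dots,\calG_L$ be separable Hilbert spaces of measurable functions with $\|h\|_\infty\le\|h\|_{\calG_a}$ for $h\in\calG_a$.
With probability at least $1-e^{-t}$, for both orderings $(P,Q)$ of $(\Pi,\Pi_n)$ and all $h=\sum_ah_a$ with $h_a\in\calG_a$,
\[
\|h\|_{L_2(P)}\le14\|h\|_{L_2(Q)}+\sqrt{\frac{1100(\log^2(n)\log(eL)+t)}{n}}\ \sum_{a=1}^L\|h_a\|_{\calG_a}.
\]
\end{Lemma}
\begin{proof}
It suffices to treat finite-dimensional spaces. Indeed, the events for the spans of the first $p$ vectors of fixed
orthonormal bases decrease in $p$, and on their intersection the inequality extends by continuity.
So let $h_a=\langle\beta_a,\varphi_a(\cdot)\rangle$ with $\varphi_a:\calX\to\Real^p$, $|\varphi_a|\le1$ and $|\beta_a|=\|h_a\|_{\calG_a}$.
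By homogeneity assume $\sum_a|\beta_a|=1$, so that $|h|\le1$.

Fix $u>0$ and let $K=\lceil4u^{-2}\log(2n)\rceil$. For $\omega=(a_k,z_k)_{k\le K}$ put
\[
F_\omega(x)=\frac1K\sum_{k=1}^K\langle z_k,\varphi_{a_k}(x)\rangle,\qquad B_\omega=\{x:|F_\omega(x)|>2u\}.
\]
We use two laws under which the pairs $(a_k,z_k)$ are i.i.d. Under $\pi_0$, $a_k$ is uniform and $z_k\sim N(0,I)$ independently.
Under $\pi_h$, $a_k=a$ with probability $|\beta_a|$, and then $z_k\sim N(\beta_a/|\beta_a|,I)$.
We have $\mathrm{KL}(\pi_h\|\pi_0)\le K(\log L+\frac12)\le K\log(eL)$.
Under $\pi_h$, each summand of $F_\omega(x)$ is a variable in $[-1,1]$ with mean $h(x)$ plus a conditionally centered Gaussian
variable of variance at most one. Its centered moment generating function at $v$ is thus at most $e^{v^2}$, and
\begin{equation}\label{eq:margin}
\pi_h\bigl(|F_\omega(x)-h(x)|\ge u\bigr)\le2e^{-Ku^2/4}\le1/n\qquad(x\in\calX).
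\end{equation}

For a fixed set $B$ we have $\EE e^{vn\Pi_n(B)}\le\exp(n(e^v-1)\Pi(B))$. Taking $v=-1$ and $v=1/2$ gives
$\EE\exp(\frac n2[P(B)-2Q(B)])\le1$ for both orderings. Fix an ordering and $t'>0$.
Integrate over $\omega\sim\pi_0$, and apply Markov's inequality and the variational inequality
$\int\phi\,d\pi_h\le\mathrm{KL}(\pi_h\|\pi_0)+\log\int e^\phi d\pi_0$.
With probability at least $1-e^{-t'}$, for all $h$,
\[
\int P(B_\omega)\,d\pi_h\le2\int Q(B_\omega)\,d\pi_h+\frac{2K\log(eL)+2t'}{n}.
\]
By \eqref{eq:margin}, this implies
\begin{equation}\label{eq:level}
P(|h|>3u)\le2Q(|h|>u)+\frac{2K\log(eL)+2t'+3}{n}.
\end{equation}

Use \eqref{eq:level} with $u=3^{-l-1}$ and $t'=t+l+1$, for $1\le l\le l_0=\lceil\log_9n\rceil$ and both orderings.
The failure probabilities sum to less than $e^{-t}$. Pointwise,
\[
h^2\le\frac1n+\sum_{l=1}^{l_0}9^{1-l}\mathbf 1\{|h|>3^{-l}\},\qquad
\sum_{l\ge1}9^{1-l}\mathbf 1\{|h|>3^{-l-1}\}\le81\cdot\tfrac98\,h^2\le92h^2 .
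\]
For $n\ge3$ we have $l_0\le\log n$, and at level $l$ we have $9^{1-l}K\le324\log(2n)+1\le530\log n$.
Also $1+\sum_l9^{1-l}(2t+2l+5)\le12t$. Summing over $l$,
\[
\|h\|_{L_2(P)}^2\le184\|h\|_{L_2(Q)}^2+\frac{1060\log^2(n)\log(eL)+12t}{n}.
\]
Taking square roots proves the lemma.
\end{proof}

We record some deterministic facts about the bands. For $h\in\calH_m$,
\begin{equation}\label{eq:band}
\|h\|_n^2=\sum_{j=0}^J\|P_{mj}h\|_n^2,\qquad \|P_{mj}h\|_n\le|h|_{mj},\qquad
|h|_{mj}^2\le2\|P_{mj}h\|_n^2\ \text{ if }j<J .
\end{equation}
Since $(\lambda_J/\lambda_j)^{1/2}\le(\lambda_J/\lambda_j)^{\alpha/2}=b_j/b_J\le3b_j$, we also have
\begin{equation}\label{eq:last}
|h|_{mJ}\le\lambda_J^{1/2}\Hn{h}\le\sum_{j=0}^J(\lambda_J/\lambda_j)^{1/2}|h|_{mj}\le3\Psi_m(h).
\end{equation}
For $f\in\calH$ write $\|f\|_{I_0}=(\sum_{m\in I_0}\sum_{j=0}^J|f_m|_{mj}^2)^{1/2}$.
Lemmas~\ref{lem:norm} and \ref{lem:noise}--\ref{lem:leak} are stated under Assumptions~\ref{ass:basic}--\ref{ass:sup} and $n\ge4\Gamma$.

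\begin{Lemma}\label{lem:norm}
With probability at least $1-e^{-t}$, for all $m$, $h\in\calH_m$ and $f\in\calH$,
\begin{align}
\Ln{h}&\le28\|h\|_n+\lambda_J^{1/2}\Hn{h},\label{eq:n1}\\
\Ln{f}&\le30\tn{f},\label{eq:n2}\\
\|f\|_{I_0}&\le700\kappa^{-1/2}\tn{f}.\label{eq:n3}
\end{align}
\end{Lemma}
\begin{proof}
Let $\|h\|_{(m,j)}^2=\Ln{h}^2+\lambda_j\Hn{h}^2$. Assumption~\ref{ass:sup} gives
$\|h\|_\infty\le C_1\lambda_j^{-\alpha/2}\|h\|_{(m,j)}$.
Apply Lemma~\ref{lem:pac} to the $M(J+1)\le M\bar J$ non-random spaces $(\calH_m,C_1\lambda_j^{-\alpha/2}\|\cdot\|_{(m,j)})$.
With the stated probability, for both orderings and all $h_{mj}\in\calH_m$,
\begin{equation}\label{eq:two}
\Bigl\|\sum_{m,j}h_{mj}\Bigr\|_{L_2(P)}\le14\Bigl\|\sum_{m,j}h_{mj}\Bigr\|_{L_2(Q)}+\sum_{m,j}b_j\|h_{mj}\|_{(m,j)}.
\end{equation}
Take a single function $h$ at level $J$ and use $b_J\le1/2$. One ordering gives \eqref{eq:n1}.
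The other, with \eqref{eq:last}, gives $\|h\|_n\le15\Ln{h}+\frac32\Psi_m(h)$.

By \eqref{eq:n1} and \eqref{eq:band}, $\|P_{mj}f_m\|_{(m,j)}\le30|f_m|_{mj}$.
So \eqref{eq:two} with $h_{mj}=P_{mj}f_m$ gives \eqref{eq:n2}. Next, by \eqref{eq:band} and \eqref{eq:last},
\[
\Bigl(\sum_j|h|_{mj}^2\Bigr)^{1/2}\le\sqrt2\|h\|_n+3\Psi_m(h)\le22\Ln{h}+6\Psi_m(h).
\]
Assumption~\ref{ass:inc} now yields $\|f\|_{I_0}\le22\kappa^{-1/2}\Ln{f}+6\Psi(f)$, and \eqref{eq:n3} follows from \eqref{eq:n2}.
\end{proof}

\section{Concentration Inequalities}

We use the moment form of Bernstein's inequality in a Hilbert space.

\begin{Proposition}[\citealp{Pin94}]\label{prop:pin}
Let $Z_1,\dots,Z_n$ be i.i.d.\ in a separable Hilbert space, with $\|Z_1\|\le B$ and $\EE\|Z_1\|^2\le v^2$.
There is a universal constant $C$ such that, for all $t\ge1$,
\[
\Bigl(\EE\Bigl\|\frac1n\sum_{i=1}^nZ_i-\EE Z_1\Bigr\|^t\Bigr)^{1/t}\le C\Bigl(v\sqrt{\frac tn}+\frac{Bt}{n}\Bigr).
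\]
\end{Proposition}

We also use a standard bound for the noise vector $\epsilon=(\epsilon_i)_{i=1}^n$.
Conditionally on the inputs, for every matrix $0\preceq A\preceq I$,
\begin{equation}\label{eq:quad}
\EE\exp\Bigl(\frac{\epsilon^\top A\epsilon}{4\sigma^2}\Bigr)
=\EE\exp\Bigl(\frac{z^\top A^{1/2}\epsilon}{\sqrt2\sigma}\Bigr)
\le\EE e^{z^\top Az/4}=\det(I-A/2)^{-1/2}\le e^{\tr A},
\end{equation}
where $z\sim N(0,I)$ is independent of $\epsilon$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We bound in turn the noise, the weights $N_{mj}$, and the size of the truth in each band.
The first lemma uses Maurey's sampling argument to replace $\log M$ by $w_D$ for an arbitrary design,
as \citet{Bel19} does for the convex hull of finitely many points.

\begin{Lemma}\label{lem:noise}
With probability at least $1-2e^{-t}$, for all $D\in\calD$ and $f\in\calH$,
\[
\Bigl|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Bigr|\le18\,\pen_D(f)+4\theta_D\|f\|_n .
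\]
\end{Lemma}
\begin{proof}
Condition on the inputs and fix $D$. We group the bands with $j<J$ into blocks, and give each block $a$ a cost $c_a$.
For each $m$, the bands with $N_{mj}\le w_D$, if there are any, form one block of cost $2w_D$.
Every other band with $j<J$ is a block of cost $2N_{mj}$.
Let $V_a\subset\Real^n$ be the space of sample values of the functions in block $a$, and let $d_a=\dim V_a$.

The bands $0,\dots,j$ of $\calH_m$ have total dimension at most $N_{mj}-j-1$.
Hence $c_a-d_a\ge w_D$ for a block of the first kind, and $c_a-d_a\ge w_D+j+1$ for one of the second kind.
It follows that $\sum_ae^{d_a-c_a}\le2Me^{-w_D}\le2D$.
For a set $S$ of blocks, let $c(S)=\sum_{a\in S}c_a$ and let $Q_S$ be the orthogonal projection onto $\sum_{a\in S}V_a$.
By \eqref{eq:quad},
\[
\EE\sum_S\exp\Bigl(\frac{|Q_S\epsilon|^2}{4\sigma^2}-c(S)\Bigr)\le\prod_a(1+e^{d_a-c_a})\le e^{2D}.
\]
So, with probability at least $1-e^{-2D}$,
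\begin{equation}\label{eq:allS}
|Q_S\epsilon|^2\le4\sigma^2(c(S)+4D)\quad\text{for all }S.
\end{equation}
Since $\sum_{D\in\calD}e^{-2D}\le e^{-t}$, this holds for all $D\in\calD$ with probability at least $1-e^{-t}$.

Let $u=\sum_au_a\ne0$ with $u_a\in V_a$. Put $W=\sum_a\sqrt{c_a}|u_a|$ and $\tau=|u|/(2\sqrt D)$.
Draw a set $S$ by including each block independently with probability $p_a=\min\{1,|u_a|/(\tau\sqrt{c_a})\}$,
and let $\tilde u=\sum_{a\in S}u_a/p_a$. Then
\[
\EE_S\tilde u=u,\qquad \EE_S\,c(S)\le W/\tau,\qquad \EE_S|\tilde u|^2\le|u|^2+\tau W .
\]
By \eqref{eq:allS} and the Cauchy--Schwarz inequality,
\[
|\epsilon^\top u|\le\EE_S\bigl[|Q_S\epsilon|\,|\tilde u|\bigr]
\le2\sigma\sqrt{(W/\tau+4D)(|u|^2+\tau W)}=2\sigma\bigl(W+2\sqrt D\,|u|\bigr).
\]
The resulting bound is trivial for $u=0$. Apply it to the sample values of $f^\circ=\sum_m\sum_{j<J}P_{mj}f_m$.
By \eqref{eq:band} and \eqref{eq:last}, $\|f^\circ\|_n\le\|f\|_n+3\Psi(f)$, and we get
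\begin{equation}\label{eq:nz1}
\Bigl|\frac1n\sum_i\epsilon_if^\circ(x_i)\Bigr|
\le\frac{2\sqrt2\sigma}{\sqrt n}\sum_m\Bigl(\sqrt{w_D}\|f_m\|_n+\sum_{j<J}\sqrt{N_{mj}}|f_m|_{mj}\Bigr)
+4\theta_D\|f\|_n+12\theta_D\Psi(f).
\end{equation}

For the last band, let $A_m$ be the Gram matrix of the vectors $(n\lambda_J)^{-1/2}P_{mJ}k_m(x_i,\cdot)$.
Its non-zero eigenvalues are the numbers $\hat\mu_{k,m}/\lambda_J$ that lie in $(0,1]$.
Thus $0\preceq A_m\preceq I$ and $\tr A_m\le N_{mJ}$.
By \eqref{eq:quad} and a union bound, with probability at least $1-e^{-t}$ we have
$\epsilon^\top A_m\epsilon\le4\sigma^2(N_{mJ}+t+\log M)$ for all $m$.
Since $D\ge t+\log M$, the reproducing property and \eqref{eq:last} give
\[
\sum_m\Bigl|\frac1n\sum_i\epsilon_i(P_{mJ}f_m)(x_i)\Bigr|
\le\sum_m\sqrt{\frac{\epsilon^\top A_m\epsilon}{n}}\,|f_m|_{mJ}
\le\frac{2\sigma}{\sqrt n}\sum_m\sqrt{N_{mJ}}|f_m|_{mJ}+6\theta_D\Psi(f).
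\]
Adding this to \eqref{eq:nz1} proves the lemma.
\end{proof}

\begin{Lemma}\label{lem:dim}
With probability at least $1-e^{-t}$, $N_{mj}\le C\lambda_j^{-s_m}$ for all $m\in I_0$ and $j\le J$.
\end{Lemma}
\begin{proof}
Fix $m$ and $j$, and write $\lambda=\lambda_j$ and $s=s_m$.
Let $Q$ be the spectral projection of $T_m$ for $[0,\lambda]$. The rank $k_0$ of $I-Q$ is at most $(c/\lambda)^s$.
The trace of $\hat T_m$ on a subspace of dimension $k_0$ is at most $\sum_{k\le k_0}\hat\mu_{k,m}$. Therefore
\[
\sum_{k>k_0}\hat\mu_{k,m}\le\tr(Q\hat T_mQ)=\frac1n\sum_{i=1}^nW_i,\qquad W_i=\Hn{Qk_m(x_i,\cdot)}^2 .
\]
We have $\EE W_i\le\sum_k\min\{\lambda,ck^{-1/s}\}\le c^s\lambda^{1-s}/(1-s)$.
A unit vector $h$ in the range of $Q$ has $\Ln{h}^2\le\lambda$, so Assumption~\ref{ass:sup} gives $W_i\le B:=C_1^2\lambda^{1-\alpha}$.

Let $t'=t+\log(M\bar J)$. Since $\EE e^{W_i/B}\le\exp(2\EE W_i/B)$, with probability at least $1-e^{-t'}$ we have
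$\frac1n\sum_iW_i\le2\EE W_1+Bt'/n$. Here $Bt'/n\le\lambda b_j^2\le\lambda$. On this event
\[
N_{mj}\le j+1+k_0+\frac2\lambda\sum_{k>k_0}\hat\mu_{k,m}\le C\lambda^{-s}.
\]
A union bound over $m$ and $j$ finishes the proof.
\end{proof}

The next lemma shows that smoothness with respect to $T_m$ is visible in the bands of $\hat T_m$.
For $q_m>1$ we use a series of the kind familiar from subspace perturbation theory \citep{DK70}.
It applies $T_m-\hat T_m$ only to non-random vectors, so no dimension factor appears.

\begin{Lemma}\label{lem:leak}
There are random variables $\zeta_{mj}\ge0$ such that, on the event of Lemma~\ref{lem:norm},
\begin{equation}\label{eq:leak}
|\fstar_m|_{mj}\le\lambda_j^{1/2}\bigl(Cr_m\lambda_j^{q_m/2}+\zeta_{mj}\bigr)\qquad(m\in I_0,\ j\le J).
\end{equation}
Moreover, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:Z}
Z:=\sum_{m\in I_0}\sum_{j=0}^J\bigl(\lambda_j^{(1-\bar s)/2}+\bar J^{-1}\bigr)\zeta_{mj}
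\le C\Bigl(\frac{dt}{n}\sum_{m\in I_0:\,q_m>1}r_m^2\Bigr)^{1/2}.
\end{equation}
\end{Lemma}
\begin{proof}
Fix $m$ and $j$ and drop the index $m$. Norms without a subscript are those of $\calH_m$.

\emph{The case $q\le1$.} Let $h$ be a unit vector in the range of $P_j$. By \eqref{eq:n1}, $\Ln{h}\le29\lambda_j^{1/2}$.
Jensen's inequality for the spectral measure of $h$ gives
\[
\langle h,\fstar\rangle\le r\langle h,T^qh\rangle^{1/2}\le r\langle h,Th\rangle^{q/2}\le29r\lambda_j^{q/2}.
\]
So \eqref{eq:leak} holds with $\zeta_j=0$.

\emph{The case $q>1$.} Let $\nu=\max\{\lambda_j,t/n\}$, and let $u_0$ be the projection of $\fstar$ onto the eigenspaces of $T$
with eigenvalues above $2\nu$. Then
\[
\|\fstar-u_0\|\le r\min\{2\nu,1\}^{q/2}\le r(2\lambda_j)^{q/2}+r\sqrt{2t/n}.
\]
Put $u_k=T^{-k}u_0$, with the inverse taken on those eigenspaces. Iterating
$u_{k-1}=(T-\hat T)u_k+\hat Tu_k$ gives
\[
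u_0=\sum_{k=1}^K\hat T^{k-1}(T-\hat T)u_k+\hat T^Ku_K .
\]
We have $\|P_j\hat T^k\|\le\nu^k$, and $\nu^K\|u_K\|\le2^{-K}\|u_0\|\to0$. Hence \eqref{eq:leak} holds with
\[
\zeta_j=r\sqrt{2t/n}+\sum_{k\ge1}\nu^{k-1}\|(T-\hat T)u_k\| .
\]
Since $q>1$ and $\|T\|\le1$, for $k\ge1$ we have $\Ln{u_k}\le r(2\nu)^{1-k}$ and $\|u_k\|\le r(2\nu)^{1/2-k}$.
The vector $\hat Tu_k$ is the average of the i.i.d.\ vectors $u_k(x_i)k_m(x_i,\cdot)$.
These have mean $Tu_k$, norm at most $\|u_k\|$, and second moment at most $\Ln{u_k}^2$.
By Proposition~\ref{prop:pin}, Minkowski's inequality and $\nu\ge t/n$,
\[
(\EE\zeta_j^t)^{1/t}\le r\sqrt{\frac{2t}n}+Cr\sum_{k\ge1}2^{1-k}\Bigl(\sqrt{\frac tn}+\frac{t}{n\sqrt{2\nu}}\Bigr)\le Cr\sqrt{\frac tn}.
\]

For each $m$, the coefficients in $Z$ have sum at most $C$. So
$(\EE Z^t)^{1/t}\le C\sqrt{t/n}\sum_{m:\,q_m>1}r_m$.
Markov's inequality for $Z^t$ and the Cauchy--Schwarz inequality give \eqref{eq:Z}.
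\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\calE$ denote the expression in parentheses in \eqref{eq:main}.

\medskip\noindent\emph{Step 1 (the cut-off levels).}
There is $C_2$ with $\Gamma\bar J^2\le C_2(\log M+t)\log^5n$. Put
\[
C_3=\frac{112000^2\,C_2}{1-2^{-\alpha}},\qquad c_0=1/C_3,\qquad \lambda_*=(C_3\delta_n)^{1/\alpha}\le1 .
\]
Then
\begin{equation}\label{eq:floor}
\frac{\Gamma\bar J^2}{n}\le\frac{C_2}{C_3}\,\frac{\kappa\lambda_*^\alpha}{d}.
\end{equation}
In particular $n\ge4\Gamma$. We work on the intersection of the events of Lemmas~\ref{lem:norm}, \ref{lem:noise},
\ref{lem:dim} and~\ref{lem:leak}, which has probability at least $1-5e^{-t}$. For $m\in I_0$ let
\[
\tau_m=\max\Bigl\{\lambda_*,\ \Bigl(\frac{\sigma^2}{\kappa nr_m^2}\Bigr)^{\frac1{1+q_m+s_m}}\Bigr\}.
\]
Then $\sigma^2\tau_m^{-s_m}/(\kappa n)\le\rho_m$ and $r_m^2\tau_m^{1+q_m}\le\rho_m+r_m^2\lambda_*^{1+q_m}$. Together with \eqref{eq:Z}, this gives
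\begin{equation}\label{eq:tau}
\frac{\sigma^2}{n}\sum_{m\in I_0}\tau_m^{-s_m}\le\kappa\calE,\qquad
\sum_{m\in I_0}r_m^2\tau_m^{1+q_m}\le C\calE,\qquad Z\le C\sqrt{d\calE}.
\end{equation}
Split the pairs $(m,j)\in I_0\times\{0,\dots,J\}$ into the low frequencies $\Lo=\{\lambda_j>\tau_m\}$
and the high frequencies $\Hi=\{\lambda_j\le\tau_m\}$.

\medskip\noindent\emph{Step 2 (the basic inequality).}
Fix $D\in\calD$ with $\theta:=\theta_D\ge\sqrt{\calE}$. Then $D\ge d$, so $w_D\le\log(eM/d)$.
Let $\Delta=\fhat_D-\fstar$. Comparing the objective in \eqref{eq:prog} at $\fhat_D$ and at $\fstar$, and using Lemma~\ref{lem:noise},
\[
\|\Delta\|_n^2+4\,\pen_D(\Delta)\le8\theta\|\Delta\|_n+40\bigl[\pen_D(\Delta)+\pen_D(\fstar)-\pen_D(\fhat_D)\bigr].
\]
Every seminorm $\phi$ satisfies $\phi(\Delta)+\phi(\fstar)-\phi(\fhat_D)\le2\min\{\phi(\Delta),\phi(\fstar)\}$.
We apply this to each term of the penalty. The terms with $m\notin I_0$ contribute nothing.
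We use $\phi(\fstar)$ for the bands in $\Hi$, and $\phi(\Delta)$ for the bands in $\Lo$ and for the empirical norms.
By \eqref{eq:band} and the Cauchy--Schwarz inequality, the square bracket is at most $2U\|\Delta\|_{I_0}+2V_1+2\theta V_2$, where
\begin{gather*}
U=\frac{\sigma}{\sqrt n}\Bigl(\sqrt{dw_D}+\Bigl(\sum_{\Lo}N_{mj}\Bigr)^{1/2}\Bigr)+\theta\Bigl(\sum_{\Lo}b_j^2\Bigr)^{1/2},\\
V_1=\frac{\sigma}{\sqrt n}\sum_{\Hi}\sqrt{N_{mj}}\,|\fstar_m|_{mj},\qquad V_2=\sum_{\Hi}b_j|\fstar_m|_{mj}.
\end{gather*}
With \eqref{eq:n3} and $\pen_D\ge\theta\Psi$, we obtain
\begin{equation}\label{eq:basic}
\|\Delta\|_n^2+4\theta\Psi(\Delta)\le8\theta\|\Delta\|_n+56000\,\kappa^{-1/2}U\tn{\Delta}+80(V_1+\theta V_2).
\end{equation}

\medskip\noindent\emph{Step 3 (low frequencies).}
Summing geometric series, Lemma~\ref{lem:dim} gives $\sum_{\Lo}N_{mj}\le C\sum_m\tau_m^{-s_m}$, and \eqref{eq:floor} gives
\[
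\sum_{\Lo}b_j^2\le\frac{d\,\Gamma\lambda_*^{-\alpha}}{n(1-2^{-\alpha})}\le\frac{\kappa}{112000^2}.
\]
By \eqref{eq:tau} and $w_D\le\log(eM/d)$, it follows that
\begin{equation}\label{eq:U}
56000\,\kappa^{-1/2}U\le C\sqrt{\calE}+\theta/2 .
\end{equation}

\medskip\noindent\emph{Step 4 (high frequencies).}
We have $1+q_m-s_m\ge1-\bar s>0$. So Lemma~\ref{lem:dim}, \eqref{eq:leak} and a geometric series give
\[
V_1\le C\sum_{m\in I_0}\frac{\sigma\tau_m^{-s_m/2}}{\sqrt n}\cdot r_m\tau_m^{(1+q_m)/2}+\frac{C\sigma}{\sqrt n}Z\le C\calE .
\]
The last step uses the Cauchy--Schwarz inequality, \eqref{eq:tau} and $\sigma^2d/n\le\calE$.

For $V_2$, note that $1+q_m-\alpha\ge0$, that $\lambda_j^{1-\alpha}\le1$, and that each kernel has at most $\bar J$ bands.
By \eqref{eq:floor}, $\bar J\sqrt{\Gamma/n}\le d^{-1/2}\min\{1,\tau_m^{\alpha/2}\}$ for every $m\in I_0$. Hence
\[
V_2\le C\bar J\sqrt{\frac\Gamma n}\Bigl(\sum_{m\in I_0}r_m\tau_m^{(1+q_m-\alpha)/2}+Z\Bigr)
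\le\frac{C}{\sqrt d}\Bigl(\sum_{m\in I_0}r_m\tau_m^{(1+q_m)/2}+Z\Bigr)\le C\sqrt{\calE}.
\]

\medskip\noindent\emph{Step 5 (all large $D$).}
By \eqref{eq:U} and Step~4, there is $C_4\ge1$ such that $\theta^2\ge C_4\calE$ implies
$56000\,\kappa^{-1/2}U\le\theta$ and $80(V_1+\theta V_2)\le\theta^2$.
Then \eqref{eq:basic} gives $\|\Delta\|_n^2+3\theta\Psi(\Delta)\le9\theta\|\Delta\|_n+\theta^2$, and so
\[
3\theta\tn{\Delta}\le12\theta\|\Delta\|_n-\|\Delta\|_n^2+\theta^2\le37\theta^2 .
\]
Thus $\tn{\fhat_D-\fstar}\le13\theta_D$ for every $D\in\calD$ with $\theta_D^2\ge C_4\calE$.

\medskip\noindent\emph{Step 6 (the selected $D$).}
Let $D^*$ be the smallest such $D$. Since $d\log(eM/d)\ge\log M$, the first grid point has $\theta_D^2\le\calE$.
Hence $\theta_{D^*}^2\le4C_4\calE$.
By Step~5 and the triangle inequality, $D^*$ passes the test in \eqref{eq:lepski}, so $\hat D\le D^*$.
The test for $\hat D$, with $D'=D^*$, then gives
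\[
\tn{\fhat-\fstar}\le\tn{\fhat_{\hat D}-\fhat_{D^*}}+\tn{\fhat_{D^*}-\fstar}\le39\,\theta_{D^*}.
\]
By \eqref{eq:n2}, $\Ln{\fhat-\fstar}^2\le C\calE$.
\end{proof}

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:rem}}\label{app:lower}

Both proofs use a coordinatewise form of Fano's inequality. Let $d_H$ denote the Hamming distance.

\begin{Lemma}\label{lem:fano}
Let $K\ge2$, and let the functions $f_v$, $v\in\{1,\dots,K\}^L$, satisfy $\Ln{f_v-f_{v'}}^2\ge\beta\,d_H(v,v')$.
Draw $V$ uniformly and generate the sample with truth $f_V$.
If the mutual information $I$ between $V$ and the sample is at most $\frac18L\log K$, then every estimator satisfies
$P[\Ln{\tilde f-f_V}^2\ge\beta L/32]\ge1/7$.
\end{Lemma}
\begin{proof}
Let $f_{\tilde V}$ be a member of the family closest to $\tilde f$. Then $\Ln{\tilde f-f_V}^2\ge\beta\,d_H(\tilde V,V)/4$.
The coordinates of $V$ are independent, so $\sum_aI(V_a;\tilde V_a)\le I$.
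By Fano's inequality, $I(V_a;\tilde V_a)\ge\psi(P[\tilde V_a\ne V_a])$, where
\[
\psi(z)=\log K+z\log z+(1-z)\log(1-z)-z\log(K-1).
\]
The function $\psi$ is convex, and it decreases on $[0,1/2]$. Also $\psi(1/4)>\frac18\log K$,
because $\psi(1/4)>0.13$ for $K=2$ and $\psi(1/4)>\frac34\log K-0.57$ for $K\ge3$.
Jensen's inequality therefore gives $\EE\,d_H(\tilde V,V)\ge L/4$.
Since $d_H\le L$, we conclude that $P[d_H(\tilde V,V)\ge L/8]\ge1/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\phi_{k,m}$ be the eigenfunctions of $T_m$, normalized in $L_2(\Pi)$. They are orthonormal jointly in $(k,m)$.
Comparing with the sample law under the zero function gives $I\le n\max_v\Ln{f_v}^2/(2\sigma^2)$.
Note that $c'\le\mu_1\le1$, and let $c_2=\min\{(c')^{1+\bar q},1/8\}$.

For the first term, let $L_l=\lfloor(nr_l^2/\sigma^2)^{s/(1+q_l+s)}\rfloor\ge1$, $L=\sum_lL_l$ and $\omega^2=c_2\sigma^2/n$. Put
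\[
f_v=\omega\sum_{l=1}^d\sum_{k=1}^{L_l}v_{lk}\phi_{k,l},\qquad v_{lk}\in\{-1,1\}.
\]
The $l$th component is $T_l^{q_l/2}g_l$ with
\[
\|g_l\|_{\calH_l}^2=\omega^2\sum_{k\le L_l}\mu_k^{-(1+q_l)}\le\omega^2(c')^{-(1+\bar q)}L_l^{(1+q_l+s)/s}\le r_l^2,
\]
so $f_v\in\calF(\mathbf r,\mathbf q)$. Moreover $I\le c_2L/2\le\frac18L\log2$.
Lemma~\ref{lem:fano} with $\beta=4\omega^2$ gives the lower bound $c_2\sigma^2L/(8n)$.
This is at least $c_2/16$ times the sum over $l$ in the theorem.

For the second term, let $K=\lfloor M/d\rfloor\ge2$ and $\omega^2=c_2\sigma^2\log(K)/n$. Put
\[
f_v=\omega\sum_{l=1}^d\phi_{1,(l-1)K+v_l},\qquad v\in\{1,\dots,K\}^d .
\]
These functions lie in $\calF(\mathbf r,\mathbf q)$ because $\omega^2\mu_1^{-(1+q_l)}\le\sigma^2\log(K)/n\le r_l^2$.
Also $I\le c_2d\log(K)/2\le\frac18d\log K$.
Lemma~\ref{lem:fano} with $\beta=2\omega^2$ gives the lower bound $c_2\sigma^2d\log(K)/(16n)$, and $\log(eM/d)\le4\log K$.
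The larger of the two lower bounds is at least half their sum, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rem}]
Write $\delta=\delta_n'$ and $\mu=\delta^{1/\alpha}$.
Let $X=(X_0,X_1,\dots,X_M)\in\{0,1\}\times\{-1,1\}^M$ have independent coordinates, with $P[X_0=1]=\delta$ and $X_1,\dots,X_M$ uniform.
Define
\[
\phi_m(x)=\delta^{-1/2}x_0x_m,\qquad k_m(x,x')=\mu\,\phi_m(x)\phi_m(x').
\]
Then $k_m(x,x)\le\mu/\delta\le1$, and the only non-zero eigenvalue of $T_m$ is $\mu\le1$.
The $\phi_m$ are orthonormal, and $\|\phi_m\|_\infty=\mu^{-\alpha/2}=\Hn{\phi_m}^\alpha$.
So Assumptions~\ref{ass:spec}--\ref{ass:sup} hold with $c=\kappa=C_1=1$.

Let $K=\lfloor M/d\rfloor$ and $\omega=r\mu^{(1+q)/2}$. For $v\in\{1,\dots,K\}^d$ put
$f_v=\omega\sum_{l=1}^d\phi_{(l-1)K+v_l}$, which lies in $\calF(\mathbf r,\mathbf q)$.
Given $X$, the value $f_V(X)$ is zero if $X_0=0$, and takes at most $d+1$ values otherwise.
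The inputs are independent of $V$, and independent noise cannot increase the information. Hence
\[
I\le n\,H(f_V(X)\mid X)\le n\delta\log(d+1)=\tfrac18d\log K,
\]
where $H$ denotes entropy. Lemma~\ref{lem:fano} with $L=d$ and $\beta=2\omega^2$ gives the lower bound
$d\omega^2/16=dr^2\delta^{(1+q)/\alpha}/16$.
\end{proof}

\end{document}
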